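# The Synthetic Control Method with Nonlinear Outcomes and Few Control Units: Root-$T_0$ Bias and an Exact Limit to Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that outcomes follow a factor model observed through an unknown strictly monotone link. The guarantee of Tian (2023) for the synthetic control estimator in this model needs a number of control units that grows faster than exponentially in the number $T_0$ of pretreatment periods. We show that, when the latent shocks are normal, a fixed number suffices, and it is the same number that the linear model needs. The link and the balancing weights can be recovered at rate $T_0^{-1/2}$ without smoothness of the link, stationarity of the factors, close neighbours or a perfect pretreatment fit.

Let $L$ be the smallest sum of squared weights that reproduces the predictors of the treated unit. Asymptotically unbiased estimation is possible exactly when $L<\infty$. If $L\le1$, our estimator has bias $O(T_0^{-1/2})$ and attains the smallest variance available when the link and the loadings are known. If $L>1$, every asymptotically unbiased estimator has diverging variance, unless the link is an entire function.

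## 1 Introduction

The synthetic control method was designed for comparative case studies, in which there are few control units. The bias bound of Abadie, Diamond and Hainmueller (2010) reflects this, since it holds the number $J$ of control units fixed and lets $T_0$ grow. It assumes, however, that the outcome is measured on a scale on which a linear factor model holds.

Tian (2023) asks what remains when that scale is unknown. His answer uses nearest neighbours, and requires $J$ to grow faster than exponentially in $T_0$ so that the treated unit acquires near-identical twins. This leaves open whether the method has a nonlinear counterpart in the setting for which it was designed.

We answer this question for normal latent shocks. We first show that the unknown scale can be learned from a fixed set of units. The existence of a synthetic control means that one linear combination of the latent outcomes is pure noise. An exact identity shows that this can happen on only one scale, whatever the distribution of the factors. A quantitative version of the identity gives a minimum distance estimator of the scale and the weights with error $O_p(T_0^{-1/2})$.

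We then determine when the counterfactual can be predicted without bias on the original scale. The answer depends on the leverage $L$ of the treated unit.

| Leverage | Bias | Variance |
|---|---|---|
| $L\le 1$ | $O(T_0^{-1/2})$ | bounded, and efficient |
| $1<L<\infty$ | at most $T_0^{-1/2+o(1)}$ | at most $T_0^{o(1)}$; must diverge unless the link is entire |
| $L=\infty$ | cannot vanish, even for a linear link | — |

The region $L\le1$ is an ellipsoid containing the convex hull of the control units. Negative weights are therefore safe under nonlinearity up to an exact limit.

Ferman and Pinto (2021) show that the usual weights are biased for fixed $J$ even in the linear model, and Fry (2023) removes this bias by using other units as instruments. Feng (2023) and Deaner, Hsiang and Zeleneev (2025) treat more general nonlinear factor models by local methods, which need $J\to\infty$.

The closest work with a fixed number of measurements is by Shi et al. (2021) and Freyberger (2018). Shi et al. allow nonlinearity, but assume that a bridge function exists and that additional proxies are available. Our threshold determines when a square-integrable bridge exists, and our estimator needs no proxies. Freyberger exchanges the roles of units and periods. He identifies unknown links and shock distributions from $2f+1$ measurements of $f$ factors, under random sampling and completeness conditions, and gives a consistent sieve estimator. Lyu and Fu (2022) use a linear relation to identify the link in a model without shocks. To our knowledge, none of this literature gives a root-$T_0$ rate for an unrestricted link with fixed $J$.

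Our results do not nest those of Tian or Freyberger, who allow non-normal shocks. We restrict the shocks and in return need only the minimal number of control units. Several of our tools are classical: normal integration by parts (Stein, 1981), minimum distance estimation (Wolfowitz, 1957), and the theory of unbiased estimation and comparison of experiments in a known normal model (Bhattacharyya, 1946; Kolmogorov, 1950; Hansen and Torgersen, 1974). The main new step is the stable recovery of the unknown scale.

Section 2 sets out the model. Section 3 gives the estimator and its guarantees, Section 4 the lower bounds, and Section 5 some concluding comments. All proofs are in the Appendix.

## 2 The Model

### 2.1 Overview

There are $N=J+1$ units, with $N$ fixed. Unit 1 is treated in the $T_1$ periods after $T_0$, and the other units are never treated. The effect of interest is $\tau_{1t}=Y^1_{1t}-Y^0_{1t}$, and the treated potential outcomes $Y_{1t}^1$ are unrestricted. A predictor $\hat Y_{1t}$ is a function of the pretreatment outcomes and the outcomes of the control units. It gives the estimate $\hat\tau_{1t}=Y_{1t}-\hat Y_{1t}$.

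Sums over $j$ run from 2 to $N$, and scalar functions act on vectors coordinate by coordinate.

**Assumption 1.** The untreated outcomes are
$$Y^0_{it}=F(Z_{it}),\qquad Z_{it}=\theta_{it}+\varepsilon_{it},\qquad \theta_{it}=\alpha_t+X_i'\beta_t+\mu_i'\lambda_t,$$
where $F:\mathbb R\to\mathbb R$ is unknown and strictly increasing, $X_i\in\mathbb R^k$ is observed and $\mu_i\in\mathbb R^f$ is not. The predictors and coefficients are nonrandom, and $|\theta_{it}|\le B$ for a known $B$.

**Assumption 2.** The shocks $\varepsilon_{it}$ are independent $N(0,1)$ variables.

**Assumption 3.** For some $\underline\xi>0$, $\;T_0^{-1}\sum_{t\le T_0}\lambda_t\lambda_t'\succeq\underline\xi I$.

**Remark 1.** An unknown common variance of the shocks is absorbed by $F$, and a decreasing link is covered by changing the sign of $Z_{it}$. The link may have kinks and jumps. The number of factors is unknown, and the factors need not have a limiting distribution. Assumption 3 is the rank condition of Abadie et al. (2010) and Tian (2023).

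Let $H_i=(1,X_i',\mu_i')'$. We call $w\in\mathbb R^J$ *balancing* if $\sum_jw_jH_j=H_1$. The *leverage* of the treated unit is
$$L=\min\{\|w\|^2:\ w\text{ is balancing}\},$$
with $L=\infty$ if there are no balancing weights. When $L<\infty$, the unique minimiser is denoted by $w^*$.

### 2.2 Discussion

For predictors in general position, $L$ is finite as soon as $J\ge1+k+f$. When it is finite,
$$L=\frac1J+(H_1-\bar H)'\Big[\sum_j(H_j-\bar H)(H_j-\bar H)'\Big]^{+}(H_1-\bar H),$$
where $\bar H$ is the mean over control units and $+$ denotes the pseudoinverse.

Convex weights have $\|w\|\le1$, so $L\le1$ throughout the convex hull. The ellipsoid $L\le1$ can be considerably larger. Take a single predictor, equal to 5 for the treated unit, as in Tian's example. Control units at 6 and 7 give $L=5$. Control units at $6,7,\dots,11$ give $L=13/15$, although the treated unit is still outside their convex hull.

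A weighted average of observed outcomes cannot solve the problem for fixed $J$. Take $F=\exp$ and any weights computed from pretreatment data. As a function of the posttreatment coefficients $\gamma=(\alpha_t,\beta_t',\lambda_t')'$, the expected prediction lies in the span of the functions $e^{H_j'\gamma}$, and so does any pointwise limit. The target is a multiple of $e^{H_1'\gamma}$. Distinct exponentials are linearly independent, so asymptotic unbiasedness forces $H_j=H_1$ for some $j$.

Twins are thus necessary for such estimators. We avoid them by averaging on an estimated scale.

## 3 The Synthetic Control Method on an Estimated Scale

We begin with the population problem. In the first theorem, the distributions of the indices are arbitrary apart from one linear relation.

**Theorem 1.** *Let $Z=\Theta+\varepsilon$ and $\tilde Z=\tilde\Theta+\tilde\varepsilon$, where each shock vector is $N(0,I_N)$ and independent of the corresponding index vector. Suppose that $\Theta_1=\sum_jw_j\Theta_j$ and $\tilde\Theta_1=\sum_j\tilde w_j\tilde\Theta_j$ almost surely, for some $w$ and $\tilde w$.*

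*If $F(Z)$ and $\tilde F(\tilde Z)$ have the same distribution for strictly increasing $F$ and $\tilde F$, then there is a constant $b$ such that $F(z)=\tilde F(z+b)$ outside a countable set, and $\tilde\Theta$ has the distribution of $\Theta+b\mathbf 1$.*

**Remark 2.** The normal shocks supply all the variation that is needed to trace out the link. The factors may, for example, take only finitely many values.

To turn Theorem 1 into an estimator, we use the distance
$$D(P,Q)=\sup_R\big|P(R)^{2/3}-Q(R)^{2/3}\big|,$$
where $R$ ranges over the rectangles $\prod_i(a_i,b_i]$ in $\mathbb R^N$, with infinite endpoints allowed. The exponent gives extra weight to the tails while preserving a root-$T_0$ sampling error.

Fix a finite bound $\bar L\ge L$. A *candidate* $(h,w,\pi)$ consists of:

- an increasing bijection $h:\mathbb R\to\mathbb R$;
- weights with $\sum_jw_j=1$, $\sum_jw_jX_j=X_1$ and $\|w\|^2\le\bar L$;
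- a distribution $\pi$ on $\{\theta\in[-B,B]^N:\theta_1=\sum_jw_j\theta_j\}$.

Let $P_{h,\pi}$ be the distribution of $h^{-1}(\Theta+\varepsilon)$ with $\Theta\sim\pi$, and let $\hat P$ be the empirical distribution of the pretreatment outcome vectors. We choose $(\hat h,\hat w,\hat\pi)$ to minimise
$$D(\hat P,P_{h,\pi})+T_0^{-1/4}\|w\|^2\tag{1}$$
to within $T_0^{-1/2}$. The pairs $(P_{h,\pi},w)$ form a separable metric space, so this choice can be made measurably. Put
$$\hat L=\|\hat w\|^2,\qquad \hat Z_{1t}=\sum_j\hat w_j\hat h(Y_{jt}).$$

**Theorem 2.** *Let Assumptions 1–3 hold, with $L\le\bar L$.*

1. *For some random $b$, $\hat h(F(z))=z+b+O_p(T_0^{-1/2})$ uniformly on compact sets. Moreover, $\mathbb E\|\sum_j\hat w_j\mu_j-\mu_1\|=O(T_0^{-1/2})$ and $\hat w\to w^*$ in probability.*
2. *For $t>T_0$ and $x>0$, the interval with endpoints $\hat h^{-1}\big(\hat Z_{1t}\pm x\sqrt{1+\hat L}\big)$ contains $Y^0_{1t}$ with probability $2\Phi(x)-1+O(T_0^{-1/2})$.*

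*The constants depend only on $B$, $\bar L$, $\underline\xi$, $H_2,\dots,H_N$ and the compact set. In particular, they do not depend on $F$.*

**Remark 3.** Part 2 gives an interval for $\tau_{1t}$ at any level, however small $J$ is. It is also stable under small departures from Assumption 2. Suppose that the shock vectors are independent over time and within Hellinger distance $\delta$ of $N(0,I_N)$. Since $|x^{2/3}-y^{2/3}|\le\frac43|\sqrt x-\sqrt y|$ on $[0,1]$, the same proof gives a coverage error of $O(T_0^{-1/2}+\delta)$.

Statements about means need a growth condition.

**Assumption 4.** For some $K$, $|F(z)|\le Ke^{K|z|}$ for all $z$.

Let $\hat F$ be $\hat h^{-1}$ clipped to the range of the treated unit's pretreatment outcomes. Let $\zeta$ be an auxiliary $N(0,1)$ variable. The synthetic index $\hat Z_{1t}$ carries noise of variance about $\hat L$, whereas the treated unit carries noise of variance 1. When $\hat L\le1$ we can supply the difference, which gives
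$$\hat Y_{1t}=\mathbb E_\zeta\,\hat F\big(\hat Z_{1t}+\sqrt{1-\hat L}\,\zeta\big).\tag{2}$$

When $\hat L>1$, noise has to be removed instead. We do this with a truncated Hermite series, a device also used by Cai and Low (2011). Let $e_0,e_1,\dots$ be the Hermite polynomials, orthonormal under $N(0,1)$. Set $\hat a_n=\mathbb E_\zeta[\hat F(\zeta)e_n(\zeta)]$ and $M=\lceil3\log T_0/\log\log T_0\rceil$. Let $\bar Z_{1t}$ be $\hat Z_{1t}$ clipped at $\pm(3B+2\sqrt{\bar L\log T_0})$, and define
$$\tilde Y_{1t}=\sum_{n=0}^M\hat a_n\hat L^{n/2}e_n\big(\bar Z_{1t}/\sqrt{\hat L}\big).\tag{3}$$

Write $\mathbb E_0$ for expectation given the pretreatment outcomes, and put
$$\mathcal V_t=\sum_{n\ge1}L^na_n^2,\qquad a_n=\mathbb E[F(\theta_{1t}+\zeta)e_n(\zeta)].$$
The next theorem is the main result.

**Theorem 3.** *Let Assumptions 1–4 hold and let $t>T_0$.*

1. *If $L\le1$ and $\bar L=1$, then*
$$\mathbb E\,\big|\mathbb E_0\hat Y_{1t}-\mathbb EY^0_{1t}\big|=O(T_0^{-1/2}),\qquad \mathbb E\hat Y_{1t}^2=O(1).$$
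*If the index vector of period $t$ is held fixed as $T_0\to\infty$, then $\operatorname{Var}(\hat Y_{1t})\to\mathcal V_t$.*
2. *If $L\le\bar L<\infty$, then*
$$\mathbb E\,\big|\mathbb E_0\tilde Y_{1t}-\mathbb EY^0_{1t}\big|\le T_0^{-1/2+o(1)},\qquad \mathbb E\tilde Y_{1t}^2\le T_0^{o(1)}.$$

*The displayed bounds are uniform over $t$ and over the links and coefficient sequences that satisfy the assumptions.*

**Remark 4.** Given the pretreatment outcomes, the prediction errors of different periods are independent. Under part 1, the average of the $\hat\tau_{1t}$ therefore estimates $\bar\tau=T_1^{-1}\sum_{t>T_0}\tau_{1t}$ with mean absolute error $O(T_0^{-1/2}+T_1^{-1/2})$. Under part 2, the same bound holds up to a factor $T_0^{o(1)}$.

**Remark 5.** The rate of the conditional bias in part 1 cannot be improved. Take a model without observed predictors and with $\theta_{2t}-\theta_{1t}$ fixed and nonzero, and replace $\mu_1$ by $\mu_1+T_0^{-1/2}(\mu_2-\mu_1)$. This preserves the assumptions, the inequality $L\le1$ and the distribution of the control outcomes. The two pretreatment distributions have Kullback–Leibler divergence at most $2B^2$, while the target moves by order $T_0^{-1/2}$. Le Cam's two-point bound gives the claim.

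## 4 The Limit to Extrapolation

We now show that the three regimes belong to the problem and not to our estimator. The following bounds hold even for predictors that know the link, the loadings and the pretreatment coefficients. We call a sequence of predictors *asymptotically unbiased* if its bias tends to zero for every admissible index vector in period $t$.

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold.*

1. *If $L=\infty$, no sequence of predictors is asymptotically unbiased.*
2. *If $L<\infty$, every asymptotically unbiased sequence $\check Y_{1t}$ satisfies $\liminf\operatorname{Var}(\check Y_{1t})\ge\mathcal V_t$ at every admissible index vector with $\max_i|\theta_{it}|<B$.*
3. *Suppose that $1<L<\infty$ and that $F$ is not the restriction of an entire function. Then $\mathcal V_t=\infty$. Moreover, whatever $T_0$ is,*
$$\sqrt{T_1}\ \inf_{\check\tau}\ \sup\ \mathbb E|\check\tau-\bar\tau|\to\infty\quad\text{as }T_1\to\infty,$$
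*where the supremum is over the posttreatment coefficients and treated potential outcomes.*

**Remark 6.** By part 2 and Theorem 3, ignorance of the link and the loadings costs no asymptotic variance when $L\le1$. Part 3 covers every link with a kink or a jump. It also covers the logistic link in Tian's example, which has complex poles. For each such link, the average effect is estimable at the parametric rate if and only if $L\le1$. The linear link is entire, which is why the threshold does not appear in the linear theory.

## 5 Conclusion

With normal latent shocks, an unknown monotone link requires no additional control units. It leaves the rate $T_0^{-1/2}$ intact on the ellipsoid $L\le1$. Outside that ellipsoid, unbiasedness can be obtained only with diverging variance, unless the link is entire.

These results are statistical. The criterion (1) is nonconvex, we do not provide an efficient algorithm for it, and the constant in Lemma 2 below comes from a compactness argument. Extending the rate to an unknown shock distribution remains open.

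## Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line.

For $Z=\Theta+\varepsilon$, let $P$ be its distribution and $p$ its density, which is smooth and positive. Let $p_i$ and $P_i$ be the marginal densities and distribution functions. Tildes denote the same objects for $\tilde Z$.

To weights $w$ we associate $v=(1,-w')'$, and we write $\partial_v=\sum_iv_i\partial_i$. If $v'\Theta=0$, then $v'Z=v'\varepsilon$, and direct calculation gives Stein's identities
$$\partial_vp(z)=-(v'z)\,p(z),\qquad \mathbb E[v'Z\,1\{Z_1>x\}]=p_1(x).\tag{4}$$

### Proof of Theorem 1

Let $\phi=\tilde P_1^{-1}\circ P_1$, a smooth increasing bijection of $\mathbb R$ with $\phi'>0$. The functions $F\circ P_1^{-1}$ and $\tilde F\circ\tilde P_1^{-1}$ are quantile functions of the same distribution. Hence $F=\tilde F\circ\phi$ outside a countable set. Since $\tilde F$ is strictly increasing, $\phi(Z)$ has the distribution of $\tilde Z$.

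Put $r=1/\phi'$ and $\ell=\log p$, so that $\tilde p(\phi(z))=p(z)\prod_ir(z_i)$. The first identity in (4), applied to $\tilde p$, becomes
$$\sum_i\tilde v_i\big[r(z_i)\partial_i\ell(z)+r'(z_i)+\phi(z_i)\big]=0.$$
Apply $\partial_v$, noting that $\partial_v\partial_i\ell=-v_i$ by (4). With $\kappa_i=v_i\tilde v_i$, we obtain
$$\sum_i\partial_i\big(\kappa_ir'(z_i)\,p\big)=Vp,\qquad V(z)=\sum_i\kappa_i\Big(r(z_i)-\frac1{r(z_i)}\Big).$$
Multiply by $\arctan V$ and integrate by parts over a box $\prod_i[x_i,y_i]$. Since $\partial_iV=\kappa_ir'(z_i)(1+r(z_i)^{-2})$,
$$\int_{\rm box}\Big[V\arctan V+\frac{\sum_i\kappa_i^2r'(z_i)^2(1+r(z_i)^{-2})}{1+V^2}\Big]p\ \le\ \frac\pi2\sum_i|\kappa_i|\big(|r'p_i|(x_i)+|r'p_i|(y_i)\big).\tag{5}$$
Both terms in the integrand are nonnegative.

We claim that $\liminf_{y\to\infty}|r'p_i|(y)=0$. Otherwise $r'$ has constant sign and $|r'|\ge c/p_i$ on some half-line $[y_0,\infty)$. By the Cauchy–Schwarz inequality, $\int_{y_0}^y1/p_i\ge(y-y_0)^2$. Since $r>0$, the sign of $r'$ must be positive, and $r(y)\ge r(y_0)+c(y-y_0)^2$. Then $\phi'=1/r$ is integrable at $+\infty$, which contradicts $\phi(\mathbb R)=\mathbb R$. The same argument applies at $-\infty$.

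We can therefore let the box increase to $\mathbb R^N$ while the right side of (5) tends to zero. Hence $V\equiv0$. As $\kappa_1=1$, the function $r$ is constant, and $\phi(z)=\sigma z+b$.

The variable $v'\tilde Z$ now has variance $\sigma^2\|v\|^2$. It contains the independent summand $v'\tilde\varepsilon$, so $\sigma\ge1$. By symmetry $\sigma\le1$. Dividing characteristic functions by that of $\varepsilon$ gives the last assertion. ∎

### Two lemmas

**Lemma 1.** *Let $\hat P$ be the empirical distribution of $T$ independent random vectors in $\mathbb R^N$, and let $\bar P=\mathbb E\hat P$. Then $\mathbb ED(\hat P,\bar P)^2\le C/T$, where $C$ depends only on $N$.*

*Proof.* Let $\Delta_s=\sup_{\bar P(R)\le s}|\hat P(R)-\bar P(R)|$. Rectangles form a VC class, so their $L^2(\hat P)$ covering numbers at radius $x$ are at most $(C/x)^C$. Those with $\bar P(R)\le s$ have squared $L^2(\hat P)$ norm at most $s+\Delta_s$. Symmetrisation and Dudley's entropy bound require only independence (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). They give
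$$\|\Delta_s\|_2\le CT^{-1/2}\Big\|\int_0^{\sqrt{s+\Delta_s}\wedge1}\sqrt{\log(C/x)}\,dx\Big\|_2\le CT^{-1/2}(s+\|\Delta_s\|_2)^{2/5}.$$
Thus $\|\Delta_s\|_2\le CT^{-1/2}s^{2/5}$ for $s\ge T^{-5/6}$.

Let $s_n=2^nT^{-5/6}$. Since $|x^{2/3}-y^{2/3}|\le\min\{|x-y|^{2/3},\,y^{-1/3}|x-y|\}$,
$$D(\hat P,\bar P)\le\Delta_{s_0}^{2/3}+\sum_{n\ge1:\,s_n\le2}s_{n-1}^{-1/3}\Delta_{s_n}.$$
The $L^2$ norm of the right side is at most $CT^{-5/9}+CT^{-1/2}\sum_{s_n\le2}s_n^{1/15}\le CT^{-1/2}$. ∎

The second lemma is the quantitative form of Theorem 1. Put $\omega(z)=e^{0.45z^2}$.

**Lemma 2.** *Fix $N$, $B$ and $A$. Let $\Theta,\tilde\Theta$ take values in $[-B,B]^N$. Let $v,\tilde v$ have first coordinate 1, coordinate sum 0 and norm at most $A$, and put $u=\tilde v-v$. Suppose that*
$$v'\Theta=0,\qquad\tilde v'\tilde\Theta=0,\qquad\|u\|^2\le A\,\mathbb E(u'\Theta)^2.\tag{6}$$
*There are $C,\eta_0>0$, depending only on $(N,B,A)$, with the following property. If $\psi$ is strictly increasing and the distributions of $\psi(Z)$ and $\tilde Z$ are within $D$-distance $\eta\le\eta_0$, then $\|u\|\le C\eta$ and, for some $|b|\le2B$,*
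$$|\psi(z)-z-b|\le C\eta\,\omega(z)\quad\text{whenever }\eta\,\omega(z)\le1.\tag{7}$$

*Proof.* Let $m(z)=\mathbb E[\Theta\mid Z=z]$. Then
$$\nabla\log p=m-z,\qquad \nabla m=\operatorname{Var}(\Theta\mid Z=z),\qquad \partial_vm=0.$$
In one dimension the same calculation gives $|(\log p_1)'(z)+z|\le B$. Integrating this bound shows that $p_1(z)\ge ce^{-0.505z^2}$. It also shows that the hazard rate $p_1/(1-P_1)$ lies between $c(1+|z|)$ and $C(1+|z|)$ for $z\ge-2B-1$. The analogous statements hold for the lower tail and for $\tilde p_1$.

Let $\phi=\tilde P_1^{-1}\circ P_1$. Both distribution functions lie between $\Phi(z-B)$ and $\Phi(z+B)$, and $\phi'=p_1/(\tilde p_1\circ\phi)$ is a ratio of hazard rates. Hence
$$|\phi(z)-z|\le2B,\qquad c\le\phi'\le C.$$
The higher derivatives of $\phi$ are uniformly bounded on compact sets.

Let $Q$ be the distribution of $\phi^{-1}(\tilde Z)$. Define $b=\phi(0)$, $\delta(z)=\phi(z)-z-b$ and
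$$\rho=\|u\|+\sup_z|\delta(z)|/\omega(z).$$
We show that $\psi$ is close to $\phi$, and then that $\rho\le C\eta$.

*Step 1: replacing $\psi$ by $\phi$.* Define $z_\eta>0$ by $\eta e^{0.4z_\eta^2}=1$. For $0\le z\le z_\eta$ we have $1-P_1(z)\ge ce^{-0.51z^2}$. The definition of $D$ therefore gives
$$\Big|\Big(\frac{1-\tilde P_1(\psi(z))}{1-\tilde P_1(\phi(z))}\Big)^{2/3}-1\Big|\le C\eta e^{0.34z^2}\le C\eta^{0.15}.$$
Take logarithms and use the lower bound on the hazard rate. Negative $z$ are treated with the lower tail. For small $\eta_0$, this yields
$$|\psi(z)-\phi(z)|\le C\eta e^{0.34z^2}\le1\qquad(|z|\le z_\eta).\tag{8}$$

Let $d(R)$ be the Euclidean distance from a rectangle $R$ to the origin. We claim that
$$|P(R)-Q(R)|\le C\eta\,e^{-0.08d(R)^2}.\tag{9}$$
We use the bound $p(x),\tilde p(x)\le Ce^{-0.49\|z\|^2}$, valid when $\|x-z\|_\infty\le2B+1$.

First let $R\subset(-z_\eta,z_\eta]^N$. Write $\psi R$ and $\phi R$ for the rectangles with transformed endpoints, so that $Q(R)=\tilde P(\phi R)$. Both $P(R)$ and $\tilde P(\psi R)$ are at most $Ce^{-0.48d(R)^2}$. By the definition of $D$ and the mean value theorem, they differ by at most $C\eta e^{-0.16d(R)^2}$.

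Now move the $2N$ faces of $\psi R$ to those of $\phi R$, one at a time. By (8), the face belonging to an endpoint $a$ moves by at most $C\eta e^{0.34a^2}$. Integrating the density bound over the slab it sweeps out gives mass at most $C\eta e^{-0.14d(R)^2}$.

For a general $R$, the part outside the cube has mass at most $Ce^{-0.48\max(z_\eta,d(R))^2}\le C\eta e^{-0.08d(R)^2}$ under both $P$ and $Q$. This proves (9).

*Step 2: control of the tails.* Put $S(z)=v'z$ and $\tilde S(z)=\tilde v'\phi(z)$. Since the coordinates of $\tilde v$ sum to zero,
$$\tilde S-S=u'z+\sum_i\tilde v_i\delta(z_i),\qquad |\tilde S-S|\le C\rho\sum_i\omega(z_i).$$
Let $x\ge0$. The second identity in (4), for both models, gives
$$p_1(x)\Big(\frac1{\phi'(x)}-1\Big)=\int_{z_1>x}(\tilde S-S)\,dP+\int_{z_1>x}\tilde S\,d(Q-P).\tag{10}$$

For every $i$ we have $\mathbb E[\omega(Z_i)1\{Z_1>x\}]\le C\omega(x)p_1(x)$. For $i\ne1$ this follows from independence given $\Theta$ and the hazard bound. For $i=1$ it follows from $(\log\omega p_1)'(y)\le B-0.1y$. So the first integral in (10) is at most $C\rho\,\omega(x)p_1(x)$ in absolute value.

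For the second integral, write
$$\phi(z_i)=b+\int_0^\infty\phi'(y)1\{z_i>y\}\,dy-\int_{-\infty}^0\phi'(y)1\{z_i\le y\}\,dy.$$
The resulting rectangles are at distance at least $\max(x,|y|)$ from the origin. By (9), the second integral is at most $C\eta(1+x)e^{-0.08x^2}\le C\eta\,\omega(x)p_1(x)$ in absolute value.

The case $x<0$ is symmetric. Since $\phi'\le C$ and $\delta(0)=0$, we conclude that
$$|\delta'(x)|\le C(\rho+\eta)\omega(x),\qquad|\delta(x)|\le C(\rho+\eta)\frac{\omega(x)}{1+|x|}.\tag{11}$$

*Step 3: passing to a limit.* Suppose that no bound $\rho\le C\eta$ holds. Then there is a sequence of instances with $\rho_n/\eta_n\to\infty$. Since $\rho_n$ is bounded, $\eta_n\to0$.

Along a subsequence, $v_n$ and $\tilde v_n$ converge and both index distributions converge weakly. The densities, $\phi_n$ and $\phi_n'$ then converge locally uniformly, and (6) holds in the limit. Symbols without the subscript $n$ now denote limits.

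By (9), $\phi(Z)$ has the distribution of $\tilde Z$. Theorem 1 shows that $\phi$ is a translation and that $\tilde v'\Theta=0$. Then (6) gives $\tilde v=v$. In particular, $\phi_n'\to1$ locally uniformly.

Put $g_n=\delta_n/\rho_n$. By (11) and the Arzelà–Ascoli theorem, along a further subsequence $\sup|g_n-g|/\omega\to0$ and $u_n/\rho_n\to\bar u$. The limit $g$ is locally Lipschitz, and $g_n'\to g'$ weak-$*$ on compact sets. Moreover,
$$g(0)=0,\qquad|g'|\le C\omega,\qquad\|\bar u\|+\sup|g|/\omega=1.\tag{12}$$

Fix $\chi\in C_c^\infty(\mathbb R^N)$. By (4), the function
$$\Gamma_n=\sum_i\frac{\tilde v_{ni}\,\partial_i\chi}{\phi_n'(z_i)}-\tilde S_n\chi$$
has mean zero under $Q_n$. Integration by parts and (9) give
$$\Big|\int\Gamma_n\,dP_n\Big|\le C\eta_n\int|\partial_1\cdots\partial_N\Gamma_n|=O(\eta_n).$$
Subtract the identity $\int(\partial_{v_n}\chi-S_n\chi)\,dP_n=0$, divide by $\rho_n$, and let $n\to\infty$. We obtain
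$$\int\Big[\sum_i\big(\bar u_i-v_ig'(z_i)\big)\partial_i\chi-\Big(\bar u'z+\sum_iv_ig(z_i)\Big)\chi\Big]p=0.$$
Since $\nabla\log p=m-z$, this says that, in the sense of distributions,
$$\bar u'm(z)=\sum_iv_i\big[g''(z_i)+(m_i(z)-z_i)g'(z_i)-g(z_i)\big].\tag{13}$$

*Step 4: the limit is zero.* Apply $\partial_v$ to (13). Because $\partial_vm=0$, the unknown $\bar u$ disappears and we get
$$\mathcal LW=2W,\qquad W(z)=\sum_iv_i^2g'(z_i),\qquad\mathcal L=\Delta+(m-z)'\nabla.$$
The operator $\mathcal L$ is elliptic with smooth coefficients, so $W$ has a smooth version. By (12), $W\in L^1(P)$. By convexity,
$$\mathcal L\sqrt{1+W^2}\ge\frac{2W^2}{\sqrt{1+W^2}}.$$

Take $\chi\in C_c^\infty$ with values in $[0,1]$, equal to 1 on the unit ball, and put $\chi_s(z)=\chi(z/s)$. For $s\ge1$, the function $\mathcal L\chi_s$ is uniformly bounded and vanishes on $\|z\|<s$. Since $\mathcal L$ is symmetric with respect to $P$,
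$$\int\frac{2W^2}{\sqrt{1+W^2}}\,\chi_s\,dP\le C\int_{\|z\|\ge s}\sqrt{1+W^2}\,dP\longrightarrow0.$$
Thus $W=0$. As $v_1=1$, $g'$ is constant, and that constant times $\|v\|^2$ is zero. Hence $g=0$.

Now (13) gives $\bar u'm\equiv0$. So $\bar u'\Theta$ has mean and variance zero given $Z=0$. This conditional distribution is equivalent to the distribution of $\Theta$, so $\bar u'\Theta=0$ almost surely. Dividing the inequality in (6) by $\rho_n^2$ and taking limits gives $\bar u=0$, which contradicts (12).

Therefore $\rho\le C\eta$. Together with (8), this proves the lemma. ∎

### Proof of Theorem 2

Let $\Theta$ have the empirical distribution of the pretreatment index vectors. Then $\bar P=\mathbb E\hat P$ is the distribution of $F(Z)$. Put
$$\eta=4\{D(\hat P,\bar P)+T_0^{-1/2}\},\qquad d=D(\bar P,P_{\hat h,\hat\pi}),\qquad\psi=\hat h\circ F.$$
Lemma 1 gives $\|\eta\|_2\le CT_0^{-1/2}$.

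Mollifying $F$ and adding $z/n$ produces increasing bijections $F_n$ that converge to $F$ at its continuity points. Since $F(Z)$ has continuous marginals, the distribution of $F_n(Z)$ converges to $\bar P$ uniformly over rectangles. Comparing the estimator with these candidates, each with weights $w^*$, gives
$$d+T_0^{-1/4}\hat L\le\eta/2+T_0^{-1/4}L.\tag{14}$$

Let $w$ be the Euclidean projection of $\hat w$ on the set of balancing weights, so that $\|w\|\le3\sqrt{\bar L}$. Let $v$ and $\tilde v$ correspond to $w$ and $\hat w$. The vector $w-\hat w$ is orthogonal to the kernel of the matrix $(H_2,\dots,H_N)$. Both sets of weights balance the constant and $X$, so Assumption 3 gives
$$T_0^{-1}\sum_{t\le T_0}(u'\theta_t)^2\ge\underline\xi\,\Big\|\sum_j(w_j-\hat w_j)H_j\Big\|^2\ge c\|u\|^2.$$
Thus (6) holds with $\tilde\Theta\sim\hat\pi$.

Since $\hat h$ permutes rectangles, $d$ is the distance between the distributions of $\psi(Z)$ and $\tilde Z$. Lemma 2 gives $\|\hat w-w\|\le Cd$, a bound that is trivial if $d>\eta_0$. Consequently
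$$\hat L\ge\|w\|^2-Cd=L+\|w-w^*\|^2-Cd.$$
Substituting in (14), we find for large $T_0$ that $d\le\eta$ and $\|w-w^*\|^2\le T_0^{1/4}\eta$. Together with (7), this proves part 1.

For part 2, condition on the pretreatment outcomes and suppose that $\eta\le\eta_0$. Define $\bar z>0$ by $\eta\,\omega(\bar z)=1$. For bounded coefficients $s_0,\dots,s_N$, let
$$U=s_0\zeta+\sum_{i=1}^Ns_i\{\psi(Z_{it})-b\},\qquad U^0=s_0\zeta+\sum_{i=1}^Ns_iZ_{it}.$$
We claim that
$$|\mathbb P_0(U\le x)-\mathbb P_0(U^0\le x)|\le C(\eta e^{-cx^2}+\eta^{1.1}).\tag{15}$$

The event $\max_i|Z_{it}|>\bar z$ has probability at most $Ce^{-0.495\bar z^2}=C\eta^{1.1}$. Outside this event, replace the terms of $U$ with $s_i\neq0$ one at a time. Given the sum $U_{-i}$ of the other terms, put $y=(x-U_{-i})/s_i$. By (7), the replacement changes the indicator only if
$$|Z_{it}-y|\le C\eta\,\omega(Z_{it})\le C.$$
This has conditional probability at most $C\eta e^{-0.03y^2}$. Also $|U_{-i}|\le C(1+|\zeta|+\sum_{l\ne i}|Z_{lt}|)$ on the event considered. Averaging over $U_{-i}$ proves (15).

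Finally, $\sum_j\hat w_j\theta_{jt}=\theta_{1t}+O(\eta)$ and $1/J\le\hat L\le\bar L$. By (15), $\hat h(Y^0_{1t})-\hat Z_{1t}$ is within Kolmogorov distance $C\eta$ of $N(0,1+\hat L)$. This is trivially true for $\eta>\eta_0$ as well. Taking expectations proves part 2. ∎

### Proof of Theorem 3

We keep the preceding notation. Let $[y_-,y_+]$ be the range of the treated unit's pretreatment outcomes, and let $Y^c$ be $Y^0_{1t}$ clipped to this range.

Let $g$ be one of the nondecreasing functions $y$, $\max(y,0)^2$ and $-\min(y,0)^2$. Put $\Lambda=1+\max_{s\le T_0}|g(Y_{1s})|$. By Assumption 4, $\|\Lambda\|_q\le C_qT_0^{1/q}$ for every finite $q\ge1$.

The two half-lines outside $[y_-,y_+]$ have empirical mass zero, so each has mass at most $\eta^{3/2}$ under the first marginal of $\bar P$. The density of $Z_{1t}$ is at most $Ce^{2B|z|}p_1(z)$. Hölder's inequality then gives
$$|\mathbb E_0g(Y^c)-\mathbb Eg(Y^0_{1t})|\le C\Lambda\eta^{1.1}.\tag{16}$$

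*Part 1.* Put $Z^*=\hat Z_{1t}+\sqrt{1-\hat L}\,\zeta$ and $Y^*=\hat F(Z^*)$, so that $\hat Y_{1t}=\mathbb E_\zeta Y^*$. Suppose that $\eta\le\eta_0$. By (15), the distribution functions of $Z^*$ and $\psi(Z_{1t})$ are both within $C(\eta e^{-cx^2}+\eta^{1.1})$ of that of $N(\theta_{1t}+b,1)$. Hence
$$|\mathbb E_0g(Y^*)-\mathbb E_0g(Y^c)|\le C\int_{y_-}^{y_+}\big(\eta e^{-c\hat h(y)^2}+\eta^{1.1}\big)\,dg(y).$$
For an integer $n$ and $y\in[F(n),F(n+1)]$, monotonicity and (7) give $|\hat h(y)|\ge\min(|n|,\bar z)-C$. The increment of $g$ on this interval is at most $Ce^{C|n|}$. Summing over $n$ and adding (16), we get
$$|\mathbb E_0g(Y^*)-\mathbb Eg(Y^0_{1t})|\le C\eta+C\Lambda\eta^{1+c}\tag{17}$$
for some $c\in(0,0.1]$. This bound is trivial when $\eta>\eta_0$.

By Hölder's inequality with $q$ large, the right side of (17) has expectation $O(T_0^{-1/2})$. The choice $g(y)=y$ proves the bias bound. The other two choices give $\mathbb E(Y^*)^2-\mathbb E(Y^0_{1t})^2\to0$, and Jensen's inequality bounds $\mathbb E\hat Y_{1t}^2$.

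For the variance, let $Z^o=\sum_jw_j^*Z_{jt}+\sqrt{1-L}\,\zeta$, which is $N(\theta_{1t},1)$. Theorem 2 gives $Z^*-b-Z^o\to0$ in probability. For each $s>0$ we therefore have $\psi(Z^o-s)<Z^*<\psi(Z^o+s)$ with probability tending to one. Clipping is also inactive with probability tending to one, and on both events $F(Z^o-s)<Y^*<F(Z^o+s)$.

Since $F$ is almost surely continuous at $Z^o$, we have $Y^*\to F(Z^o)$ in probability. The second moments converge, so this holds in $L^2$. Thus $\hat Y_{1t}\to\mathbb E_\zeta F(Z^o)$ in $L^2$. With the standard normal variable $\Xi=L^{-1/2}\sum_jw_j^*\varepsilon_{jt}$, Mehler's formula gives
$$\mathbb E_\zeta F(Z^o)=\sum_{n\ge0}L^{n/2}a_ne_n(\Xi),$$
whose variance is $\mathcal V_t$.

*Part 2.* Write (3) as $\tilde Y_{1t}=\Pi(\bar Z_{1t})$, with $\Pi$ a polynomial. Take $g(y)=y$ in the definition of $\Lambda$, so that $|\hat F|\le\Lambda$ and $|\hat a_n|\le\Lambda$.

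The representation $e_n(x)=\mathbb E(x+\mathrm i\zeta)^n/\sqrt{n!}$ gives $|e_n(x)|\le2s^{-n/2}e^{sx^2/2}$ for $0<s\le1/2$. Also $e_n'=\sqrt n\,e_{n-1}$ and $M=o(\log T_0)$. For every fixed $s>0$, it follows that
$$|\Pi(x)|+|\Pi'(x)|\le\Lambda T_0^{o(1)}e^{sx^2}.\tag{18}$$
Since $s$ is arbitrary, the supremum and total variation of $\Pi$ on the clipping interval are at most $\Lambda T_0^{o(1)}$. This proves the second moment bound.

Let $\vartheta=\theta_{1t}+b$, so that $|\vartheta|\le3B$, and suppose that $\eta\le\eta_0$. By (15), replacing $\hat Z_{1t}$ with an $N(\vartheta,\hat L)$ variable changes $\mathbb E_0\tilde Y_{1t}$ by at most $\Lambda T_0^{o(1)}\eta$. That variable is clipped with probability at most $2T_0^{-2}$. By (18) and the Cauchy–Schwarz inequality, removing the clipping costs at most $\Lambda T_0^{-1+o(1)}$.

Since $\mathbb Ee_n(x+\zeta)=x^n/\sqrt{n!}$, what remains is
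$$\sum_{n\le M}\frac{\hat a_n\vartheta^n}{\sqrt{n!}}=\mathbb E_\zeta\hat F(\vartheta+\zeta)+O(\Lambda/T_0),$$
where we used $\sqrt{M!}=T_0^{3/2+o(1)}$.

By (15), $\mathbb E_\zeta\hat F(\vartheta+\zeta)$ is within $C\Lambda\eta$ of $\mathbb E_0\hat F(\psi(Z_{1t}))=\mathbb E_0Y^c$. With (16), the conditional bias is at most $\Lambda T_0^{o(1)}\eta$. This also holds when $\eta>\eta_0$, and taking expectations completes the proof. ∎

### Proof of Theorem 4

*Part 1.* If $L=\infty$, there is a vector $\gamma$ with $H_j'\gamma=0$ for all $j\ge2$ and $H_1'\gamma=1$. Starting from zero, move the coefficients of period $t$ a little in the direction $\gamma$. The distribution of the predictor does not change, while $\mathbb EY^0_{1t}$ strictly increases.

*Part 2.* The minimum norm weights have the form $w_j^*=H_j'\gamma$ for some $\gamma$, and then $H_1'\gamma=L$. Hence the index vectors
$$\theta(s)=\theta_t+s\,(1,w^{*\prime}/L)',\qquad|s|\le s_0,$$
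are admissible for small $s_0$. Hold the other periods fixed. The statistic
$$\Xi=L^{-1/2}\sum_jw_j^*(Z_{jt}-\theta_{jt})\sim N(s/\sqrt L,1)$$
is sufficient for $s$ in the data available to the predictor. The target is
$$G(s)=\mathbb EF(\theta_{1t}+s+\zeta)=\sum_na_ns^n/\sqrt{n!}.$$

Suppose that the lower limit of the variances at $s=0$ is finite. Along a subsequence attaining it, the functions $\mathbb E[\check Y_{1t}\mid\Xi]$ converge weakly in $L^2(N(0,1))$ to some $\Psi$. The likelihood ratios are square integrable, so asymptotic unbiasedness gives
$$\mathbb E\Psi(s/\sqrt L+\zeta)=G(s),\qquad|s|\le s_0.\tag{19}$$
Comparing power series shows that the Hermite coefficients of $\Psi$ are $L^{n/2}a_n$. Its variance is therefore $\mathcal V_t$. Conditioning does not increase variance, and variance is weakly lower semicontinuous. This proves part 2.

*Part 3.* If $\mathcal V_t<\infty$, then $\Psi=\sum_nL^{n/2}a_ne_n$ is square integrable. Mehler's formula gives, for almost every $x$,
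$$F(\theta_{1t}+x)=\mathbb E\Psi\big(x/\sqrt L+\sqrt{1-1/L}\,\zeta\big).$$
Written as an integral of $\Psi$ against a normal density, the right side converges locally uniformly for complex $x$. It is therefore entire. A monotone function that agrees almost everywhere with a continuous function agrees with it everywhere. So $F$ is the restriction of an entire function, contrary to assumption. Thus $\mathcal V_t=\infty$.

For the average effect we follow the differentiability argument of van der Vaart (1991). Let $s$ have the uniform distribution $\nu$ on $[-s_0,s_0]$. For bounded $g$ with $\int g\,d\nu=0$, let $\mathcal Ag=\mathbb E[g(s)\mid\Xi]$.

Suppose that $|\int Gg\,d\nu|\le C\|\mathcal Ag\|_2$ for all such $g$. The Riesz representation theorem then gives a function $\Psi$, square integrable under the marginal distribution of $\Xi$, with $\int Gg\,d\nu=\mathbb E[\Psi(\Xi)g(s)]$. By the symmetry of $\nu$, that marginal density is at least a constant times the $N(0,1)$ density. So $\Psi\in L^2(N(0,1))$, and after adding a constant it satisfies (19). This contradicts $\mathcal V_t=\infty$.

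For every $A$ there is therefore a bounded, mean-zero $g$ with $\|\mathcal Ag\|_2\le1$ and $\int Gg\,d\nu\ge A$. Set the treated potential outcomes to zero. Draw the posttreatment index vectors as $\theta(s_t)$, with the $s_t$ independent, either all from $\nu$ or all from $(1+g/\sqrt{T_1})\nu$. The latter is a probability distribution for large $T_1$.

The two distributions of the data have Kullback–Leibler divergence at most $T_1\log(1+1/T_1)\le1$. The two means of $\bar\tau$ differ by at least $A/\sqrt{T_1}$. Under either distribution, $\bar\tau$ has standard deviation at most $C/\sqrt{T_1}$, with $C$ independent of $A$. Le Cam's two-point bound shows that the minimax risk is at least $(cA-C)/\sqrt{T_1}$ for large $T_1$. Since $A$ is arbitrary, the result follows. ∎
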